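# The Exact Cost of Mismatch: Minimax Complexity of Noisy Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods estimate a gradient from two noisy function values, computed either on the same data (*matched*) or on independent data (*mismatched*). Chen et al. recently contrasted these regimes through upper bounds for one estimator. We determine the minimax query complexity of both regimes over all adaptive randomized algorithms. For $L$-smooth objectives with initial gap $\Delta$, in every dimension $d\ge26$, an $\epsilon$-stationary point costs
$$\Theta\Big(\frac{dL\Delta}{\epsilon^2}+\frac{d^2\sigma^2L^3\Delta}{\epsilon^6}\Big)\ \text{mismatched queries},\qquad \Theta\Big(\frac{dL\Delta}{\epsilon^2}+\frac{d\tau^2L\Delta}{\epsilon^4}\Big)\ \text{matched queries},$$
where $\sigma^2$ is the variance of a value and $\tau^2$ that of a minibatch gradient. The constants are universal. The main new result is the $d^2\epsilon^{-6}$ lower bound, which shows that no algorithm avoids the cost of mismatch. We also settle the complexity of partially matched evaluations and give lower bounds for binary rewards and higher-order smoothness.

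## 1 Introduction

ZO optimization trains a model with forward passes alone, and its efficiency depends on how much noise cancels in a finite difference. Chen et al. [1] observe that fixed-data objectives let both evaluations share a minibatch, whereas on-policy reinforcement learning (RL) draws independent rollouts. Their Theorems 1 and 2 bound the error and convergence of a Gaussian estimator with perturbation scale $\mu$. A factor $1/\mu^2$ appears only in the mismatched bound.

These are upper bounds for one method, so they do not exclude a better method that is unaffected by mismatch. The same gap exists in the wider literature. The best known upper bounds are $O(d^2\epsilon^{-6})$ with independent noise [2, 3] and $O(d\epsilon^{-4})$ with shared samples [4]. The strongest lower bounds we know of have order $d\epsilon^{-4}$ [5, 6] and cannot distinguish the regimes (see App. A for related work). We therefore ask: *how many additional queries does mismatch force on the best possible algorithm?*

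A sharp answer must multiply the number $n\asymp L\Delta/\epsilon^2$ of descent steps by the cost of estimating a new direction at each step. The difficulty is that a function descending by $n$ units has features of height up to $n$, which are much easier to see through noise than a single step. We use a recursive random channel, with the architecture of Zhou, Liu and Suzuki [7], in which tall features occupy very small hidden regions. Along it we place $n$ *gates*, each of which leaks the position of its exit only through a bounded linear signal.

Our contributions are:

1. **A lower-bound framework for noisy ZO optimization.** One family of objectives forces $\Omega(nd^2s^2)$ linear measurements at noise level $s$, and $\Omega(nd)$ exact evaluations (Prop. 1). The dimension need not grow with $n$ or $s$.
2. **The minimax complexity of each regime.** We replace the comparison of upper bounds in [1] by matching upper and lower bounds, including for intermediate degrees of matching (Thm. 1).
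3. **Lower bounds for other feedback.** We cover binary rewards (Cor. 1), as well as higher-order smoothness and stochastic gradients in fixed dimension (Cor. 2).

## 2 Preliminaries

Norms are Euclidean or operator norms. The symbols $c,C$ denote positive universal constants, $C_k$ depends only on $k$, and $\asymp$ means equality up to universal factors.

### 2.1 Objectives and Algorithms

Let $\mathcal F_d(L,\Delta)$ consist of the functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. A *query* is a pair $(\theta,\theta')$. Its answer $(Y,Y')$ uses fresh randomness, has finite variance, and has mean $(f(\theta),f(\theta'))$.

An algorithm chooses its queries and its output $\hat\theta$ anywhere in space, as measurable functions of a random seed and the earlier answers.

### 2.2 Data Regimes

**Assumption 1 (Mismatched data).** $Y$ and $Y'$ are independent, each with variance at most $\sigma^2$.

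**Assumption 2 (Matched data).** $Y=\ell(\theta;\xi)$ and $Y'=\ell(\theta';\xi)$ for one fresh sample $\xi$. Every $\ell(\cdot;\xi)$ is $L$-smooth, $\mathbb E\nabla\ell=\nabla f$, and $\mathbb E\|\nabla\ell-\nabla f\|^2\le\tau^2$ everywhere.

These are the rollout oracle of [1] and the population form of its minibatch oracle, with $\sigma=\sigma_{\rm roll}$ and $\tau^2=\sigma_{\rm mb}^2/B$. The next assumption allows partial cancellation, as when two rollouts share a random seed.

**Assumption 3 (Mismatch profile).** For $\theta\ne\theta'$, $\operatorname{Var}(Y-Y')\le\gamma(\|\theta-\theta'\|)$, where $\gamma\ge0$ is nondecreasing and $\gamma(h)/h^2$ is nonincreasing.

Let $N_{\rm mis}$, $N_{\rm mat}$ and $N_\gamma$ be the respective minimax complexities. Each is the least query budget with which some algorithm achieves $\|\nabla f(\hat\theta)\|\le\epsilon$ with probability at least $1/2$, for every $f\in\mathcal F_d(L,\Delta)$ and every oracle satisfying the assumption.

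## 3 Query Complexity of the Matched and Mismatched Regimes

We construct the hard objective (Section 3.1) and prove a lower bound for general measurements (Section 3.2). Together with an upper bound (Section 3.3), this gives the separation theorem (Section 3.4) and its extensions (Section 3.5).

### 3.1 A Random Channel with Gates

Let $m=d-1\ge25$ and write $x=(t,y)\in\mathbb R\times\mathbb R^m$. We call $t$ *time*. The objective will decrease with time inside a narrow channel and increase with time away from it.

**Cutoffs.** On $(0,1)$ let $\lambda(u)=e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$, extended by $0$ to the left and $1$ to the right. Put
$$\chi(u)=\lambda(3u-1),\qquad \Phi_{c,\rho}(y)=1-\lambda(\|y-c\|/\rho-1).$$
The bump $\Phi_{c,\rho}$ equals $1$ within distance $\rho$ of $c$ and vanishes beyond distance $2\rho$.

**Scales.** Let $r_j=2^{40(5/4)^j}$ for $j\ge0$, so that $r_j/r_{j-1}=r_{j-1}^{1/4}\ge2^{10}$. Let $\bar n_1=1$, and for $j\ge2$ let $\bar n_j$ be the largest power of two not exceeding $r_{j-2}^2$.

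Given a target $n_*\ge1$, choose $J\ge2$ with $\bar n_{J-1}\le n_*<\bar n_J$. Set $n_j=\bar n_j$ for $j<J$. Let $n=n_J$ be the largest multiple of $n_{J-1}$ not exceeding $n_*$, so $n\ge n_*/2$. Define
$$B_j=n_j/n_{j-1},\qquad T_1=r_1,\qquad T_j=r_j+B_j(T_{j-1}+2r_j),\qquad a_j(t)=r_j+2t.$$
A *block of level $j$* is a random function $W$ on $[0,T_j]\times\mathbb R^m$ with an *exit* $e\in\mathbb R^m$, $\|e\|\le r_j/2$. Blocks are defined recursively.

**Level 1: a gate.** Draw $v\sim\mathcal N(0,I_m/m)$. Set $e=r_1v/4$ if $\|v\|\le2$, and $e=0$ otherwise. With $\chi=\chi(t/r_1)$, let
$$W=a_1(t)\big[(1-\chi)\Phi_{0,r_1}+\chi\Phi_{e,r_0}\big]+\chi(1-\chi)\Phi_{0,r_1}\,q,\qquad q(y)=6-\frac{\|y\|^2-2\langle y,e\rangle}{r_1^2}.\tag{1}$$

**Level $j\ge2$.** Take independent blocks $W_1,\dots,W_{B_j}$ of level $j-1$, with exits $e_k$. Let $c_1=0$, and independently draw $c_2,\dots,c_{B_j+1}$ uniformly from the ball of radius $r_j/2$ about $0$. Put $z_k=c_k+e_k$.

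The block begins with a *shrink* phase. It then runs a *host*, a *close* and a *travel* phase for each $k=1,\dots,B_j$ in turn. Host phase $k$ starts at a time $t_k$ and lasts $T_{j-1}$; put $b_k=a_j(t_k)-r_{j-1}\in(0,3T_j]$. Every other phase lasts $r_j$, and within it $\chi$ means $\chi((t-t_0)/r_j)$, where $t_0$ is its starting time.

| Phase | $W(t,y)$ |
|---|---|
| Shrink | $a_j(t)\,\Phi_{0,\ (1-\chi)r_j+\chi r_{j-1}}$ |
| Host $k$ | $b_k\Phi_{c_k,r_{j-1}}+W_k(t-t_k,\,y-c_k)$ |
| Close $k$ | $(1-\chi)b_k\Phi_{c_k,r_{j-1}}+\big(a_j(t)-(1-\chi)b_k\big)\Phi_{z_k,r_{j-2}}$ |
| Travel $k$ | $a_j(t)\,\Phi_{(1-\chi)z_k+\chi c_{k+1},\ (1-\chi)r_{j-2}+\chi r_{j-1}}$ |

The exit is $c_{B_j+1}$, and the block contains $n_j$ gates. We call the first term of a host phase its *platform*. All phase intervals are deterministic.

**The objective.** Take a block $W$ of level $J$, with exit $e^*$ and duration $T=T_J$. For $t\ge T$ extend it by
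$$W=a_J(t)\big(1-\chi((t-T)/r_J)\big)\Phi_{e^*,r_{J-1}}.$$
Let $\Gamma(y)=\int_0^{\|y\|}\lambda(u/r_J-1)\,du$ and $\bar a(t)=r_J+2t(1-\chi(-t))$. Define
$$F(t,y)=\begin{cases}t-W(t,y)+\Gamma(y),&t\ge0,\\ -t-r_J+\bar a(t)\big(1-\Phi_{0,r_J}(y)\big)+\Gamma(y),&t\le0.\end{cases}$$

Lemma 1 (proof in App. B.1) shows that finding a stationary point requires locating the final exit.

**Lemma 1 (Regularity and localization).** *There is a universal $\kappa\in(0,1]$ such that every realization of $F$ is $C^\infty$ and satisfies:*

*(a) $F(0)-\inf F\le Cn$, $\ \|\nabla F\|\le C\sqrt n$, and $\|\nabla^kF\|\le C_k$ for all $k\ge2$.*

*(b) If $\|\nabla F(t,y)\|<\kappa$, then $\|y-e^*\|\le2r_{J-1}$.*

### 3.2 A Lower Bound for Noisy Linear Measurements

Attach each Gaussian vector to its gate, and each center $c_{k+1}$ to travel phase $k$ of its block. A gate $i$ then splits the independent variables defining $F$ into the *past*, its own vector $v$, and the *future*. The final exit $e^*$ always belongs to the future. Lemma 2 (proof in App. B.2) decomposes $F$ accordingly.

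**Lemma 2 (Decomposition at a gate).** *There are deterministic weights $\omega_1,\dots,\omega_n:\mathbb R^d\to[0,\infty)$ with $\sum_i\omega_i\le C$ and the following property. For each gate $i$ there are smooth functions $F_i,R:\mathbb R^d\to\mathbb R$ and $w:\mathbb R^d\to\mathbb R^m$ such that*
$$F=F_i-\langle v,w\rangle-R\qquad\text{whenever }\|v\|\le2,\tag{2}$$
*and:*

*(a) $F_i$ and $w$ depend only on the past. Both $w$ and $R$ vanish for $\|x\|\ge3T$.*

*(b) $\omega_i\ge1$ wherever $w\ne0$, and $\langle u,w\rangle^2+\|\nabla\langle u,w\rangle\|^2\le C\omega_i$ for every unit $u\in\mathbb R^m$.*

*(c) Fix the past. Let $v$ be Gaussian with any mean and with covariance $\Sigma\preceq I_m/m$, $\operatorname{tr}\Sigma\ge1/2$. Let the future have its original law, independently of $v$. Then for every $x$,*
$$\mathbb P(R(x)\ne0)\le e^{-m/8}\omega_i(x),\qquad \mathbb E\big[R(x)^2+\|\nabla R(x)\|^2\big]\le Ce^{-m/8}\omega_i(x).$$

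**Remark.** The weight $\omega_i$ measures how much a query contributes to passing gate $i$. Since the weights have bounded sum, one query cannot contribute substantially to many gates.

To treat all oracles together, write
$$S_{x,x'}(g)=g(x)+g(x')+\int_0^1g(x+u(x'-x))\,du.$$
A *measurement* consists of points $x,x'$ and a linear combination $\Lambda g$ of $g(x)$, $g(x')$ and the coordinates of $\nabla g(x)$. We require that
$$(\Lambda g)^2\le2S_{x,x'}\big(g^2+\|\nabla g\|^2\big)\tag{3}$$
for every smooth $g$ vanishing outside the ball of radius $3T$ about $0$. Values, difference quotients and partial derivatives are measurements. Proposition 1 (proof in App. B.3) is the core of the paper.

**Proposition 1 (Measurement lower bound).** *Suppose an algorithm outputs $\hat x$ with $\|\nabla F(\hat x)\|<\kappa$ with probability at least $1/2$, the probability including the draw of $F$.*

*(i) If it makes at most $N$ adaptive measurements, each answered by $\Lambda F$ plus independent $\mathcal N(0,s^2)$ noise, then $N\ge c\,nd^2s^2$.*

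*(ii) If it uses at most $N$ exact values of $F$, then $N\ge c\,nd$.*

### 3.3 Convergence to Approximate Stationarity

The upper bounds come from the standard spherical estimator [11, 12]. We include Proposition 2 (proof in App. B.4) so that both sides of the theorem hold under identical assumptions, and claim no novelty for it.

Let $h=\epsilon/(4L)$ and $\theta_0=0$. At step $k$, draw $u$ uniformly from the unit sphere, query $(\theta_k+hu/2,\ \theta_k-hu/2)$, and set
$$\hat g=\frac dh(Y-Y')u,\qquad\theta_{k+1}=\theta_k-\eta\hat g.$$

**Proposition 2 (Upper bound).** *Let $d\ge2$. Let $V$ equal $2d^2\sigma^2/h^2$, $4d\tau^2$ or $d^2\gamma(h)/h^2$ under Assumption 1, 2 or 3, respectively. Take*
$$\eta=\min\Big\{\frac1{8dL},\frac{\epsilon^2}{32LV}\Big\},\qquad N=\Big\lceil\frac{64\Delta}{\eta\epsilon^2}\Big\rceil.$$
*Then a uniformly chosen iterate among $\theta_0,\dots,\theta_{N-1}$ has gradient norm at most $\epsilon$ with probability at least $13/16$.*

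### 3.4 The Minimax Separation Theorem

Rescaling $F$ and expressing each oracle through measurements gives the main result (proof in App. B.5).

**Theorem 1 (Minimax cost of mismatch).** *There is a universal $c>0$ such that the following hold whenever $d\ge26$ and $0<\epsilon^2\le cL\Delta$.*

*(i) Mismatched data. For every $\sigma\ge0$,*
$$N_{\rm mis}\asymp\frac{dL\Delta}{\epsilon^2}+\frac{d^2\sigma^2L^3\Delta}{\epsilon^6}.$$

*(ii) Matched data. For every $\tau\ge0$,*
$$N_{\rm mat}\asymp\frac{dL\Delta}{\epsilon^2}+\frac{d\tau^2L\Delta}{\epsilon^4}.$$

*(iii) Partially matched data. For every profile $\gamma$,*
$$N_\gamma\asymp\frac{dL\Delta}{\epsilon^2}+\frac{d^2L^3\Delta}{\epsilon^6}\,\gamma\Big(\frac\epsilon L\Big).$$

**Remark.** When noise dominates in both regimes, mismatch multiplies the optimal query count by a factor of order $d\sigma^2L^2/(\tau^2\epsilon^2)$. No query reuse, momentum, preconditioning or choice of perturbations removes this factor. By (iii), only the noise left uncancelled at distance $\epsilon/L$ matters. For example, $\gamma(h)\propto h$ gives the rate $d^2\epsilon^{-5}$.

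**On the noise floor.** Chen et al. read their bound as a floor on the gradient norm that no number of iterations removes. That term is proportional to the step size, so tuning removes it. With $\mu\asymp\epsilon/(L\sqrt d)$ and the best step size, their Theorem 2 gives $O(d^2L\Delta\epsilon^{-2}+d^2\sigma^2L^3\Delta\epsilon^{-6})$ queries. Theorem 1 shows that the unavoidable effect of mismatch is a slower rate, and that their method attains this rate when $\sigma\ge\epsilon^2/L$.

### 3.5 Binary Rewards and Other Oracles

Verifiable rewards are often binary. Corollaries 1 and 2 (proofs in App. B.6) cover this case and two others.

**Corollary 1 (Binary rewards).** *Let $d\ge26$ and $\epsilon^2\le cL$. Suppose a rollout at $\theta$ reveals only an independent failure indicator with mean $P(\theta)$, where $P:\mathbb R^d\to[0,1]$ is $L$-smooth. In the worst case, $\Omega(d^2L^3\epsilon^{-6})$ rollouts are needed to find, with probability $1/2$, a point with $\|\nabla P(\hat\theta)\|\le\epsilon$ and $P(\hat\theta)\le P(0)$.*

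**Corollary 2 (Higher smoothness and stochastic gradients).** *Let $d\ge26$.*

*(i) Replace $L$-smoothness by an $L_p$-Lipschitz $p$-th derivative, for an integer $p\ge1$. There is $c_p>0$ such that, if $\epsilon^{1+1/p}\le c_p\Delta L_p^{1/p}$, the mismatched complexity is at least*
$$c_p\,d^2\sigma^2\Delta L_p^{3/p}\epsilon^{-3-3/p}.$$

*(ii) If $\epsilon^2\le cL\Delta$, finding an $\epsilon$-stationary point over $\mathcal F_d(L,\Delta)$ requires $\Omega(\tau^2L\Delta\epsilon^{-4})$ calls to the oracle $\nabla f(\theta)+\mathcal N(0,\tau^2I_d/d)$.*

**Remark.** For $p=2$, part (i) has the exponents of the $O(d^2\epsilon^{-9/2})$ upper bound of [3]. Part (ii) gives the rate of Arjevani et al. [9] in fixed dimension and with additive Gaussian noise.

## 4 Conclusions and Limitations

For every $d\ge26$, replacing shared samples by independent ones changes the optimal stochastic term from $d\epsilon^{-4}$ to $d^2\epsilon^{-6}$. The separation proposed in [1] thus holds for all black-box algorithms.

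**Limitations and Future Work.** The lower-bound constants are extremely small, so the results concern scaling and do not predict practical budgets. The threshold $26$ is not optimized. Some threshold is necessary, since $O(1/\epsilon)$ exact values suffice in the plane [17]. The RL interpretation applies to methods that observe only returns; access to policy likelihoods is a stronger oracle. The matched lower bound assumes two evaluations per fresh sample and does not cover repeated passes over a small dataset.

## References

[1] L. Chen, J. Qiu, C. Wei, Y. Shu, K. He. The cost of mismatch: Noise amplification in zeroth-order reinforcement learning. NeurIPS, 2026.

[2] A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov. Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. arXiv:2306.02159.

[3] C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.

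[4] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[5] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[6] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[7] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[8] W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[10] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

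[11] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.

[12] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.

[13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[14] J. C. Duchi, M. I. Jordan, M. J. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. arXiv:1312.2139.

[15] S. A. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.

[16] S. Bubeck, D. Mikulincer. How to trap a gradient flow. SIAM J. Comput., 2024.

[17] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. Math. Program., 2025.

## Appendix A: Related Work

**Lower bounds for ZO optimization.** For convex problems, the quadratic dimension cost of independent noise appears in [13], and the linear cost of shared samples in [14]. For nonconvex problems, Zhang et al. [6] prove joint bounds in dimension and accuracy on Euclidean balls.

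The closest result on $\mathbb R^d$ is due to Xia and Yuan [5]. With sample Lipschitz budget $L_0$ and $B=\min\{L\Delta,L_0^2\}$, they prove $\Omega(dL_0^2B\epsilon^{-4})$ for reusable samples and $\Omega(dB\epsilon^{-2})$ for exact values. Both require $d$ to be at least of order $B\epsilon^{-2}\log(B\epsilon^{-2})$. Their proof attaches a direction-estimation problem to each stage and reduces exact replies to linear measurements, as ours does.

Our rescaled instances are $O(\sqrt{L\Delta})$-Lipschitz by Lemma 1, so Prop. 1(ii) extends their exact-value bound to every $d\ge26$. Theorem 1(ii) is incomparable with their stochastic bound: it holds in fixed dimension with individually smooth losses, but does not allow arbitrary reuse. We know of no earlier $d^2\epsilon^{-6}$ lower bound for this problem.

**Stationary points in fixed dimension.** The chain constructions of [9, 10] need dimension growing with $1/\epsilon$. Channels running against a background slope go back to Vavasis [15], and unpredictable channels to Bubeck and Mikulincer [16].

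Zhou, Liu and Suzuki [7] prove $\Omega(\epsilon^{-2})$ for exact first-order queries when $d\ge7$. The recursive time partition, random entrances and exits, nested platforms and linearly growing depth of Section 3.1 all appear in their construction. Ou, Paudice and Wang [8] reach $d=6$ up to logarithms by comparing paths that agree until a random breakpoint, which is related to our choice of one gate.

Those two results concern exact oracles, and their bounds do not grow with $d$ beyond the threshold. What we add is the linear gate (1), the second-moment control in Lemma 2, and the comparison with a Gaussian linear experiment that multiplies the costs of depth, dimension and noise.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

**Step 1: Cutoffs and scales.** On $(0,1)$ we have $\lambda'=\lambda(1-\lambda)(u^{-2}+(1-u)^{-2})$. For $u\le1/2$, $\lambda(u)\le e^{2-1/u}$, so by symmetry $\lambda'\le8$. Hence
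$$0\le\chi'\le24,\qquad\|\nabla\Phi_{c,\rho}\|\ge\Phi_{c,\rho}(1-\Phi_{c,\rho})/\rho,\qquad\|\nabla^k\Phi_{c,\rho}\|\le C_k\rho^{-k}.\tag{4}$$
The last bound is independent of $m$ because $\Phi_{0,1}$ is a fixed smooth function of $\|y\|^2$ that vanishes for $\|y\|\ge2$.

For $3\le j\le J$ we have $r_j/n_{j-1}\le2r_{j-3}^{125/64-2}=2r_{j-3}^{-3/64}$. Thus $\sum_{j=2}^Jr_j/n_{j-1}\le C$. Also $T_j/n_j\le T_{j-1}/n_{j-1}+3r_j/n_{j-1}$. It follows that
$$\max\{r_j,n_j\}\le T_j\le Cn_j,\qquad\text{and for }j\ge2,\quad T_j\le Cr_{j-2}^2,\quad r_j\le CT_{j-1}.\tag{5}$$

**Step 2: Gluing.** By induction, a block of level $j$ has the following properties.

- It is smooth, and equals $a_j(t)\Phi_{0,r_j}$ near $t=0$ and $a_j(t)\Phi_{e,r_{j-1}}$ near $t=T_j$.
- It satisfies $0\le W\le a_j(t)+2$ and vanishes for $\|y\|\ge2r_j$.
- For $j\ge2$, after the shrink phase it vanishes for $\|y\|\ge3r_j/4$.

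For a gate, use $0\le q\le25/4$ on $\|y\|\le2r_1$. For $j\ge2$, the formulas of consecutive phases agree near their common endpoint, because $\chi$ is constant near $0$ and $1$ and $b_k+a_{j-1}(t-t_k)=a_j(t)$. The last property follows from $r_j/2+5r_{j-1}/2<3r_j/4$.

The formulas for $F$ likewise agree near $t=0$ and $t=T$, so $F$ is smooth.

**Step 3: Local form.** By continuity we may assume that $t$ is not an endpoint of a phase. For $t\in(0,T)$, descend through host phases until reaching a gate or a block in a non-host phase. Call this block *active*, with level $j$ and function $W_{\rm act}$. In its local coordinates,
$$F=t-W_{\rm act}(t,y)+U(y),\tag{6}$$
where, up to a constant, $U$ is the translate of $\Gamma$ minus the platforms met in the descent.

By Step 2, each platform is supported in the interior of a ball on which all outer terms of $U$ are constant. This has two consequences. At each point, at most one term of $U$ is not locally constant. On $\|y\|\le2r_j$, the function $U$ is radial and nondecreasing in $\|y\|$, and it is constant for $\|y\|\le r_j$.

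**Step 4: Part (a).** We have $F(0)=-r_J$, and $F\ge-r_J$ for $t\le0$. For $0\le t\le T+r_J$ we have $F\ge t-a_J(t)-2$, and afterwards $F\ge0$. The gap is therefore at most $T+r_J+2\le Cn$.

In a shrink, close or travel phase of level $j$, each term is a coefficient times a bump $\Phi_{c(t),\rho(t)}$ with $r_{j-2}\le\rho\le r_j$. The same holds for $T\le t\le T+r_J$, with $j=J$. The coefficient has $l$-th derivative at most $C_lT_jr_j^{-l}$ for $l\ge0$.

For $l\ge1$, the $l$-th derivatives of $c$ and $\rho$ are at most $C_lr_j^{1-l}\le C_l\rho^{1-l}$. Rescale $(t,y)$ by the current value of $\rho$. The radius becomes $1$, and the center and radius have bounded derivatives. Thus the $k$-th derivative of the bump in $(t,y)$ is at most $C_k\rho^{-k}$.

By the product rule, each term has $k$-th derivative at most $C_kT_jr_{j-2}^{-k}$. The same bound holds for a platform in a block of level $j$. By (5) it is at most $C_k$ for $k\ge2$, and at most $C\sqrt{n_j}$ for $k=1$. Gates, $\Gamma$ and the formula for $t\le0$ have all derivatives of order $k\ge1$ bounded by $C_k$. By Step 3, only a bounded number of terms contribute at any point. This proves (a).

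**Step 5: A wall inequality.** Suppose that at some point, for $p\in[0,1]$ and $K\ge0$,
$$\|\nabla_yF\|\ge c(1+K)p(1-p),\qquad\big|\partial_tF-\big(1-2p+K(1-p)\big)\big|\le C\|\nabla_yF\|.\tag{7}$$
Then $\|\nabla F\|$ is at least a universal constant. Indeed, if $p\le1/4$ or $(2+K)(1-p)\le1/2$, then $|1-2p+K(1-p)|\ge1/2$, so $(1+C)\|\nabla F\|\ge1/2$. Otherwise $(1+K)p(1-p)\ge1/16$, and the first inequality applies.

**Step 6: Shrink, travel and close phases.** In (6), $\partial_tF=1$ whenever $\|y\|\ge2r_j$. In this step and the next we may thus assume $\|y\|\le2r_j$.

In a shrink or travel phase, let $p=\Phi_{c(t),\rho(t)}(y)$. Then
$$\partial_tW_{\rm act}=2p-\big\langle\nabla_yW_{\rm act},\ \dot c+\dot\rho\,(y-c)/\rho\big\rangle.$$
The second vector in the inner product has norm at most $C$ on the support of the bump. Since $a_j\ge\rho$, (4) gives $\|\nabla_yW_{\rm act}\|\ge p(1-p)$.

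Moreover $\|\nabla_yF\|\ge\|\nabla_yW_{\rm act}\|$. During travel, this holds because $U$ is constant near the support of the bump. During shrinking, it holds because $-\nabla_yW_{\rm act}$ and $\nabla U$ are both nonnegative multiples of $y$. So (7) holds with $K=0$.

In close phase $k$, let $p=\Phi_{z_k,r_{j-2}}(y)$. If $p=0$, then $\partial_tW_{\rm act}\le0$ and $\partial_tF\ge1$. Otherwise $\Phi_{c_k,r_{j-1}}=1$ and $U$ is constant near $y$. Put $K=b_k\,\partial_t\chi\ge0$. Since $a_j(t)-b_k\ge T_{j-1}$,
$$\partial_tF=1-2p+K(1-p),\qquad\|\nabla_yF\|\ge\frac{T_{j-1}}{r_{j-2}}\,p(1-p).$$
Using (5) and $r_j^2=r_{j-2}^{25/8}\ge r_{j-2}^3$,
$$K\le\frac{72T_j}{r_j}\le\frac{Cr_{j-2}^2}{r_j}\le\frac{Cr_j}{r_{j-2}}\le\frac{CT_{j-1}}{r_{j-2}}.$$
As $T_{j-1}\ge r_{j-2}$, (7) holds again.

**Step 7: Gates.** Let $W$ be given by (1), and let $D=\langle y-e,\nabla_y\rangle$. Since $\|e\|\le r_1/2$, both bumps in (1) satisfy $D\Phi\le0$, strictly where $0<\Phi<1$. Also $Dq=-2\|y-e\|^2/r_1^2$ and $DU\ge0$. Every term of $DW$ is therefore nonpositive, and
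$$3r_1\|\nabla_yF\|\ge DF\ge|DW|.$$

We claim that $DW=0$ implies $\partial_tW\ne1$.

- If $\chi\in\{0,1\}$, then $\partial_t\chi=0$, and the one bump present has value $0$ or $1$. So $\partial_tW\in\{0,2\}$.
- If $0<\chi<1$, then $\Phi_{0,r_1}(y)=0$ or $y=e$. In the first case $\partial_tW=0$. In the second, $W=a_1(t)+\chi(1-\chi)q(e)$, so $\partial_tW\ge2-150/r_1>1$.

Thus $|1-\partial_tW|+|DW|$ is continuous and positive on the compact set $0\le t\le r_1$, $\|y\|\le2r_1$, $\|e\|\le r_1/2$. It depends on $(y,e)$ only through $\|y\|$, $\|e\|$ and $\langle y,e\rangle$, so its minimum is the same for all $m\ge2$. This gives a universal lower bound on $\|\nabla F\|$.

**Step 8: The two ends.** For $t\le0$, put $p=\Phi_{0,r_J}(y)$. Then $\partial_tF=-1+\bar a'(t)(1-p)$ with $|\bar a'|\le50$. Since $\bar a>0$, we also have $\|\nabla_yF\|\ge\|\nabla\Gamma\|=1-p$. Hence $51\|\nabla F\|\ge1$.

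For $t\ge T$ and $\|y-e^*\|>2r_{J-1}$, we have $\partial_tF=1$. This proves (b). ∎

### B.2 Proof of Lemma 2

**Step 1: Decomposition.** The *ancestor of level $j$* is the block of that level containing gate $i$. Let $I_j$ be its time interval, except that $I_J=[0,\infty)$. Put $I_0=\emptyset$. Each formula below uses the local coordinates of the relevant ancestor.

Set $w=\chi(1-\chi)\Phi_{0,r_1}(y)\,y/(2r_1)$ on $I_1$, and $w=0$ at other times. If $\|v\|>2$, set $R\equiv0$. Otherwise define $R$ as follows.

- Before $I_1$, let $R=0$. On $I_1$, let $R=a_1(t)\chi\Phi_{e,r_0}$.
- At a later time in $I_j\setminus I_{j-1}$, let $R$ be the function $W$ of the ancestor of level $j$, with one exception. If $I_{j-1}$ is its host phase $k$, omit the term $(1-\chi)b_k\Phi_{c_k,r_{j-1}}$ during close phase $k$.

These formulas agree near their junctions, as in Step 2 of App. B.1. So $R$ is smooth and nonnegative. Steps 2–4 there give $R+\|\nabla R\|\le Cn_j$ on $I_j\setminus I_{j-1}$.

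Consider $F+\langle v,w\rangle+R$ when $\|v\|\le2$. Before $I_1$ it equals $F$, which there depends only on the past. From $I_1$ on, it equals $t+\Gamma$ minus some of the following terms: platforms hosting the ancestors, the omitted closing terms, and the terms of (1) not involving $e$. The positions of the ancestors depend only on the past, so all these terms do too. This expression defines $F_i$ and proves (2).

Both $w$ and $R$ are supported in $\{0\le t\le2T,\ \|y\|\le2T\}$. This proves (a).

**Step 2: Small balls.** Work under the law in (c). Define the nonincreasing sequence
$$\pi_0=\pi_1=e^{-m/8},\qquad\pi_j=\big(16r_{j-1}^{-1/4}\big)^m\quad(j\ge2).$$
By comparing volumes, a future center in a block of level $j\ge2$ falls in a given ball of radius $8r_{j-1}$ with probability at most $\pi_j$.

For gate $i$, the vector $r_1v/4$ falls in a given ball of radius $8r_0$ with probability at most $\pi_1$. Indeed, this event confines $v$ to a ball of radius $\delta=1/32$ about some point $z$, and
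$$\mathbb P(\|v-z\|\le\delta)\le e^{m\delta^2/2}\,\mathbb Ee^{-m\|v-z\|^2/2}\le\frac{e^{m\delta^2/2}}{\sqrt{\det(I+m\Sigma)}}\le e^{m\delta^2/2}\,2^{-m/4}\le e^{-m/8}.$$
Here we used $1+u\ge2^u$ on $[0,1]$ and $\operatorname{tr}(m\Sigma)\ge m/2$.

**Step 3: The residual is rarely visible.** We claim that
$$\mathbb P(R(t,y)\ne0)\le\pi_{j-1}\qquad\text{for }t\in I_j\setminus I_{j-1}.\tag{8}$$
Times before $I_1$ are trivial, and the case $j=1$ follows from Step 2. Let $j\ge2$, and let $I_{j-1}$ be host phase $k$. In each case below, $R\neq0$ confines one variable to a ball determined by the others. We condition on the others and apply Step 2.

- *Close phase $k$.* The exit $e_k$ is confined to a ball of radius $2r_{j-2}$. It is a future center of a block of level $j-1$, or equals $r_1v/4$ when $j=2$. The probability is at most $\pi_{j-1}$.
- *Host or close phase $l>k$.* The future center $c_l$ is within $2r_{j-1}$ of $y$. The probability is at most $\pi_j$.
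- *Travel phase $l\ge k$.* We need
$$\|y-(1-\chi)z_l-\chi c_{l+1}\|\le2r_{j-2}+2\chi r_{j-1}.$$
If $\chi r_{j-1}\ge r_{j-2}$, this confines $c_{l+1}$ to a ball of radius $4r_{j-1}$, with probability at most $\pi_j$. Otherwise $\chi<1/2$, and $z_l=c_l+e_l$ is confined to a ball of radius $8r_{j-2}$. Use $c_l$ if $l>k$ and $e_k$ if $l=k$ to get the bound $\pi_{j-1}$.
- *Times $t\ge T$.* The exit $e^*$ is within $2r_{J-1}$ of $y$. The probability is at most $\pi_J$.

This proves (8). Since $R\ge0$, its gradient also vanishes wherever $R=0$.

**Step 4: Weights.** Set
$$\omega_i(t,y)=e^{m/8}\sum_{j=1}^Jn_j^2\,\pi_{j-1}\,\mathbf 1\{t\in I_j\}.$$
Part (c) follows from (8) and the size bound in Step 1. On $I_1$ we have $\omega_i\ge1$, and $w$ and its Jacobian have norm at most $C$. This gives (b).

A given time belongs to at most one block of level $j$, and that block contains $n_j$ gates. Using $n_j\le r_{j-2}^2$, $m\ge25$ and $16r_{j-2}^{-1/4}\le1/2$,
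$$\sum_i\omega_i\le e^{m/8}\sum_{j=1}^Jn_j^3\pi_{j-1}\le1+r_0^6+e^{m/8}\,2^{25-m}\,16^{25}\sum_{j\ge3}r_{j-2}^{\,6-25/4}\le C.\qquad∎$$

### B.3 Proof of Proposition 1

In case (i) we may assume $s>0$. In case (ii), regard an evaluation as the measurement $\Lambda g=g(x)$ with $x'=x$ and $s=0$.

**Step 1: Choose a gate.** Define the *$i$-cost* of a measurement as $S_{x,x'}(\omega_i)$. By Lemma 2, these costs sum over $i$ to at most a universal constant $C_0$. Hence some fixed gate $i$ has expected total cost at most $C_0N/n$.

Put $H=20C_0N/n$. Modify the algorithm to stop and output $0$ before any measurement that would raise its total $i$-cost above $H$. By Markov's inequality it still succeeds with probability at least $9/20$. Its total $i$-cost is now at most $H$ on every sequence of answers.

For a small universal $c_1$, suppose that
$$H\le c_1m^2s^2\ \text{ in case (i)},\qquad H\le c_1m\ \text{ in case (ii)}.\tag{9}$$
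It suffices to derive a contradiction.

**Step 2: A linear reference experiment.** Let $\mathbb Q$ be the joint law of the hidden variables, seed and transcript when the modified algorithm is answered using $F_i-\langle v,w\rangle$. Let $\tilde{\mathbb P}$ be the corresponding law for $F_i-\langle v,w\rangle-R$.

Under $\mathbb Q$, condition on the past and the seed. Given the earlier answers, the next answer is a known constant, minus $\langle v,\nu\rangle$, plus Gaussian noise. Here $\nu=\Lambda w\in\mathbb R^m$ is known. By induction, the conditional law of $v$ is Gaussian, and the future keeps its original law, independently of $v$.

The conditional covariance starts at $I_m/m$ and is updated by
$$\Sigma\leftarrow\Sigma-\frac{\Sigma\nu\nu^\top\Sigma}{s^2+\nu^\top\Sigma\nu},$$
with no change if the denominator is zero. In particular $\Sigma\preceq I_m/m$ throughout.

In case (i), each update lowers the trace by at most $\|\nu\|^2/(m^2s^2)$. By (3) and Lemma 2(b),
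$$\|\nu\|^2=\sup_{\|u\|=1}(\Lambda\langle u,w\rangle)^2\le CS_{x,x'}(\omega_i).$$
The total decrease is thus at most $CH/(m^2s^2)$.

In case (ii), each update lowers the trace by at most $1/m$, since $\Sigma^2\preceq\Sigma/m$. An update requires $w(x)\ne0$, and so has cost at least $1$. The total decrease is at most $H/m$.

For small $c_1$, (9) gives $\operatorname{tr}\Sigma\ge1/2$ at all times. Lemma 2(c) therefore applies under $\mathbb Q$, conditionally, before every measurement.

**Step 3: The experiments are close.** In case (i), the chain rule for relative entropy, (3) and Lemma 2(c) give
$$\mathrm{KL}(\mathbb Q\,\|\,\tilde{\mathbb P})=\mathbb E_{\mathbb Q}\sum_k\frac{(\Lambda_kR)^2}{2s^2}\le\frac{Ce^{-m/8}H}{s^2}\le Cc_1m^2e^{-m/8}.$$
For small $c_1$ this is at most $1/200$, for every $m$. Pinsker's inequality gives $\mathrm{TV}(\mathbb Q,\tilde{\mathbb P})\le1/20$.

In case (ii), couple the experiments with the same hidden variables and seed. They agree unless the reference run queries a point with $R\ne0$. By Lemma 2(c), this has probability at most $e^{-m/8}H\le c_1me^{-m/8}\le1/20$.

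By (2), $\tilde{\mathbb P}$ agrees with the true experiment unless $\|v\|>2$. Since $\|v\|^2$ has mean $1$ and variance $2/m$, this event has probability at most $2/(9m)<1/100$.

**Step 4: Conclusion.** By Lemma 1(b), a successful output $(\hat t,\hat y)$ satisfies $\|\hat y-e^*\|\le2r_{J-1}$. Under $\mathbb Q$ the output is independent of $e^*$, so this event has probability at most $\pi_J<1/100$. In the true experiment its probability is at most
$$\tfrac1{100}+\tfrac1{20}+\tfrac1{100}<\tfrac9{20},$$
contradicting Step 1. ∎

### B.4 Proof of Proposition 2

**Step 1: Moments.** By the divergence theorem, $\mathbb E\hat g$ is the average of $\nabla f$ over the ball of radius $h/2$ about $\theta$. Hence $\|\mathbb E\hat g-\nabla f(\theta)\|\le Lh/2$, and
$$\langle\nabla f,\mathbb E\hat g\rangle\ge\tfrac12\|\nabla f\|^2-\tfrac18L^2h^2.$$

For an $L$-smooth $\psi$, the function $G(u)=\psi(\theta+hu/2)-\psi(\theta-hu/2)$ is odd. On the unit sphere it satisfies $\|\nabla G\|\le h(\|\nabla\psi(\theta)\|+Lh/2)$. The spherical Poincaré inequality, $\operatorname{Var}G\le\mathbb E\|\nabla G\|^2/(d-1)$, gives
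$$\frac{d^2}{h^2}\,\mathbb EG^2\le4d\|\nabla\psi(\theta)\|^2+dL^2h^2.$$
Under Assumption 2, apply this to $\psi=\ell(\cdot;\xi)$. Under Assumptions 1 and 3, apply it to $\psi=f$ and add the noise variance. In all cases,
$$\mathbb E\|\hat g\|^2\le4d\|\nabla f\|^2+dL^2h^2+V.$$

**Step 2: Descent.** Smoothness and $\eta\le1/(8dL)$ give
$$\mathbb Ef(\theta_{k+1})\le\mathbb Ef(\theta_k)-\frac\eta4\mathbb E\|\nabla f(\theta_k)\|^2+\frac{3\eta L^2h^2}{16}+\frac{L\eta^2V}2.$$
Summing over $k$,
$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(\theta_k)\|^2\le\frac{4\Delta}{\eta N}+L^2h^2+2L\eta V\le\frac{3\epsilon^2}{16}.$$
Markov's inequality finishes the proof. ∎

### B.5 Proof of Theorem 1

The upper bounds follow from Proposition 2 and $\gamma(h)\le\gamma(\epsilon/L)$. For the lower bounds, it suffices to prove each summand separately.

**Step 1: Rescaling.** Take $C_2\ge1$ in Lemma 1 and set
$$\alpha=\frac{2\epsilon}\kappa,\qquad\beta=\frac{C_2\alpha}L\ge\frac\epsilon L,\qquad f(\theta)=\alpha\beta F(\theta/\beta).$$
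Choose $n_*=\Delta/(C\alpha\beta)$, with $C$ from Lemma 1(a). The hypothesis on $\epsilon$ ensures $n_*\ge1$, and $n\asymp L\Delta/\epsilon^2$.

Every realization of $f$ lies in $\mathcal F_d(L,\Delta)$. Moreover, $\|\nabla f(\theta)\|\le\epsilon$ implies $\|\nabla F(\theta/\beta)\|<\kappa$. For a query, write $x=\theta/\beta$, $x'=\theta'/\beta$ and $\delta=\|x-x'\|$.

The noiseless oracle satisfies all three assumptions. Proposition 1(ii) therefore gives the term $dL\Delta/\epsilon^2$ in each part.

**Step 2: Mismatched data.** Add independent $\mathcal N(0,\sigma^2)$ noise to each value. A query is then two measurements of $F$ with $s=\sigma/(\alpha\beta)\asymp\sigma L/\epsilon^2$. Proposition 1(i) proves (i).

**Step 3: Matched data.** Let $s^2=\tau^2/(d\alpha^2)$. Draw independent $\zeta\sim\mathcal N(0,s^2I_d)$ and $\zeta_0\sim\mathcal N(0,s^2)$, and define
$$\ell(\theta;\zeta,\zeta_0)=\alpha\beta\big[F(x)+\langle\zeta,x\rangle+3T\zeta_0\big].$$
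This satisfies Assumption 2. We simulate one query with two measurements.

We may assume $x\ne x'$, since a second distinct point only adds information. Order the points so that $\|x\|\le\|x'\|$. With $u=(x-x')/\delta$, put
$$\Lambda_1g=\frac{g(x)-g(x')}\delta,\qquad\Lambda_2g=\frac{g(x)-\langle u,x\rangle\Lambda_1g}{3T}.$$
By Jensen's inequality, $(\Lambda_1g)^2$ is at most the average of $\|\nabla g\|^2$ along the segment. Let $g$ be as in (3). If $\|x\|>3T$ then $\Lambda_2g=0$, and otherwise $(\Lambda_2g)^2\le2g(x)^2+2(\Lambda_1g)^2$. So both functionals satisfy (3).

The answer $(Y,Y')$ is determined by
$$Z_1=\frac{Y-Y'}{\alpha\beta\delta}=\Lambda_1F+\langle\zeta,u\rangle$$
and
$$Z_2=\frac Y{\alpha\beta}-\langle u,x\rangle Z_1=3T(\Lambda_2F+\zeta_0)+\big\langle\zeta,\ x-\langle u,x\rangle u\big\rangle.$$
The last term is a centered Gaussian of known variance, independent of $\langle\zeta,u\rangle$ and $\zeta_0$. The simulator can generate it itself. Proposition 1(i) gives $2N\ge cnd^2s^2\asymp d\tau^2L\Delta/\epsilon^4$, proving (ii).

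**Step 4: General profiles.** With independent standard Gaussians $Z,Z'$, define the oracle by
$$Y+Y'=f(\theta)+f(\theta')+\sqrt{\gamma(\beta)}\,Z,\qquad Y-Y'=f(\theta)-f(\theta')+\sqrt{\gamma(\beta)}\min\{1,\delta\}\,Z'.$$
The two monotonicity conditions give $\gamma(\beta)\min\{1,\delta^2\}\le\gamma(\beta\delta)$, so Assumption 3 holds.

A query amounts to the measurements $g(x)+g(x')$ and $(g(x)-g(x'))/\min\{1,\delta\}$, the second omitted if $\delta=0$. Both satisfy (3). Their noise variance is
$$s^2=\frac{\gamma(\beta)}{(\alpha\beta)^2}\ge\frac{cL^2\gamma(\epsilon/L)}{\epsilon^4}.$$
Proposition 1(i) proves (iii). ∎

### B.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Take the functions of App. B.5 with smoothness $c'L$, gap $1$ and accuracy $5\epsilon$. Subtract the deterministic value at the origin, so that $f(0)=0$ and $f\ge-1$. Lemma 1(a) gives $\|\nabla f\|^2\le Cc'L$.

Let $P=\Psi\circ f$, where $\Psi$ is the standard normal distribution function. For small $c'$,
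$$\|\nabla^2P\|\le\|\nabla^2f\|+\|\nabla f\|^2\le L.$$
If $P(\theta)\le P(0)$, then $f(\theta)\in[-1,0]$ and $\Psi'(f(\theta))>1/5$. Any valid output therefore has $\|\nabla f\|\le5\epsilon$.

A rollout can be simulated as $\mathbf 1\{f(\theta)+Z>0\}$ with $Z\sim\mathcal N(0,1)$. Step 2 of App. B.5, with $\sigma=1$, gives the bound. ∎

**Corollary 2.** For (i), keep $\alpha=2\epsilon/\kappa$ and take $\beta=(C_{p+1}\alpha/L_p)^{1/p}$. By Lemma 1(a), $\|\nabla^{p+1}f\|\le L_p$. Again $n\asymp\Delta/(\alpha\beta)$ and $s=\sigma/(\alpha\beta)$. Proposition 1(i) gives $N\ge cd^2\sigma^2\Delta/(\alpha\beta)^3$, which is the stated bound.

For (ii), use the scaling of App. B.5. One noisy gradient consists of $d$ partial-derivative measurements with $s^2=\tau^2/(d\alpha^2)$. Hence $dN\ge cnd^2s^2$, that is, $N\ge c\tau^2L\Delta/\epsilon^4$. ∎
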